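# Depth in place of rank: nearest neighbors and sharp attention at every context length via sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head of rank $d$ finds nearest neighbors on the sphere of $\mathbb R^d$ at every context length $N$. Amsel, Yehudai and Bruna conjectured that no multi-layer Transformer of lower rank, with fixed size and weights, approximates this map for all $N$. We disprove the conjecture. For one query, two layers of rank-one softmax heads and ReLU networks of polynomial size suffice.

Our main results concern the harder case where all tokens query at once. With gated feed-forward layers, token positions and heads of rank two, some of them causal, one fixed network finds the *exact* nearest neighbor of every token, on every polynomially separated input of every length. Another uniformly approximates a full-rank Gaussian softmax head at all polynomial inverse temperatures. Both rely on a fixed network that sorts and forms prefix sums. For these tasks we also show that hardmax heads of rank one do not suffice.

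## 1 Introduction

Transformers (Vaswani et al., 2017) compare tokens through query and key projections whose dimension, the rank of a head, is usually far below that of the tokens. What this restriction costs is a basic question about the architecture (Bhojanapalli et al., 2020; Sanford et al., 2023).

Amsel, Yehudai and Bruna (2025) study it on nearest neighbor search. A single full-rank head solves this task at every context length, whereas one layer of low-rank heads can require exponentially many heads. For two target points, they show that depth removes the obstruction. They conjecture that this cannot extend to long contexts: *no multi-layer Transformer of rank $r<d$, with fixed size and weights, approximates the nearest neighbor map for all context lengths.*

General expressivity results give only partial information. The universal approximators of Yun et al. (2020) and Kajitsuka and Sato (2024) grow with the context, as do the simulations of parallel algorithms by Sanford et al. (2024). The recent nearest neighbor construction of Wu and Cao (2026) uses a full-rank score matrix. Closest to our goal, Furuya et al. (2025) approximate any weakly continuous in-context map with one-dimensional heads, uniformly in the length. This covers a softmax head at a fixed temperature, without a bound on the size. It does not identify the nearest token, and it is not uniform in the temperature.

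We replace $d$-dimensional comparisons by operations on a few one-dimensional orders. Several ingredients are known:

- Lookups through quadratic scores and counting through reciprocals are standard in Transformer constructions (Weiss et al., 2021; Barceló et al., 2024). So is the simulation of hardmax by scaled softmax (Yang et al., 2024).
- ReLU functions of projected key–query differences, and the evaluation of attention by sorting and cumulative sums, appear in Vialard and Boufadène (2025).
- From computational geometry we use shifted bit-interleaving orders (Chan, 2002), a cone argument (Yao, 1982), and the box decomposition of the fast Gauss transform (Greengard and Strain, 1991). Sequential $O(N\log N)$ algorithms for all nearest neighbors are due to Clarkson (1983) and Vaidya (1989).

The difficulty here is that both the number of rounds and the work per token must remain bounded as $N$ grows.

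**Main contributions:** We construct the following networks. Their sizes and weights do not depend on $N$.

| Task | Guarantee | Rank | Width |
|---|---|---|---|
| One query (Thm. 3.1) | mean squared error $\varepsilon$ | 1 | $\mathrm{poly}(d/\varepsilon)$ |
| Many queries (Thm. 3.2) | $(1+\varepsilon)$-approximate, worst case | 2 | $O(1/\varepsilon)^d$ |
| All nearest neighbors (Thm. 3.4) | exact, worst case | 2 | $2^{O(d)}$ |
| Gaussian softmax head (Thm. 3.5) | uniform error $\varepsilon$, worst case | 2 | $(d/\varepsilon)^{O(d)}$ |

The first result refutes the conjecture with plain softmax and ReLU layers. The other three work at any prescribed polynomial resolution, and they use gated layers and positions. The last two also use causal heads. Proposition 3.7 shows that rank two is optimal for these three tasks among hardmax networks.

**Perspectives:** Our results concern representation, and we make no claim about training. We do not treat many queries with ungated ReLU layers. The softmax versions of the rank-two networks use logits that are a large power of $N$. We also do not simulate heads with unrelated query and key maps, for which the fastest algorithms are tied to maximum inner product search (Gupta et al., 2025; Huang and Chen, 2026).

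## 2 Model

Throughout, $N\ge2$ is the number of tokens, $d\geq2$, $c\ge1$ is an integer and $0<\varepsilon\le1/2$. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants.

### 2.1 Low-rank Transformers

Token $i$ has a state $h_i\in\mathbb R^m$. It initially contains the token's data, the constant $1$, the position $i$, and zeros. A head of rank $r$ has matrices $Q,K,V\in\mathbb R^{r\times m}$ and $O\in\mathbb R^{m\times r}$, and it outputs

$$O\sum_{j\in J(i)}a_{ij}Vh_j .$$

Here $J(i)=\{1,\dots,N\}$, or $J(i)=\{1,\dots,i\}$ for a *causal* head. For softmax, the probability weights $a_{ij}$ are proportional to $\exp\langle Qh_i,Kh_j\rangle$. For hardmax, they are uniform on the maximizers of this score. We use hardmax unless stated otherwise.

A layer adds the outputs of its heads to $h_i$ and then applies

$$h\mapsto h+W_3\big(\operatorname{ReLU}(W_1h)\odot W_2h\big).$$

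This is the gated layer of Shazeer (2020). An ordinary ReLU layer is the case where $W_2h$ is constant. The *width* is the largest of $m$, the number of heads per layer and the number of hidden units.

### 2.2 The full-rank targets

Given *targets* $x_1,\dots,x_n$ and a *source* $y$, the nearest neighbor map returns the target closest to $y$. On the unit sphere, it is a hardmax head with scores $\langle y,x_j\rangle$. We place the targets first and distinguish the sources by a binary flag.

We also consider the Gaussian head

$$\mathcal G_i=\frac{\sum_j2^{-|z_i-z_j|^2}v_j}{\sum_j2^{-|z_i-z_j|^2}}.\tag{1}$$

For unit vectors $x_i$ and $z_i=\sqrt{\beta/(2\ln2)}\,x_i$, this is softmax self-attention with scores $\beta\langle x_i,x_j\rangle$.

### 2.3 Sorting at fixed size

Heads of rank two can route messages between tokens and perform integer division (Lemma A.1). With causal heads, they can also sort.

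**Proposition 2.1.** *For every $T$ there is a rank-two Transformer of size $\mathrm{poly}(T)$ with the following property for all $N$. Given integers $k_i,t_i\in[0,N^T)$ and reals $u_i$, it sorts the pairs $(k_i,i)$. It also gives token $i$ its place in the sorted list and the sum $\sum_{j:k_j\le t_i}u_j$.*

*Proof.* We use radix sort in base $N$, starting from the least significant digit. In one pass, let $g_i\in\{1,\dots,N\}$ be one plus the current digit of the record at position $i$.

By Lemma A.1, token $g$ can count the number $n_g$ of records with $g_i=g$. A causal head with zero scores, followed by multiplication by the position, gives the prefix sums of $(n_g)$.

Next, flag the first record carrying each digit. Consider the causal head with scores $2g_ig_j-g_j^2$ and this flag as its value. It returns $1/s_i$, where $s_i=\#\{j\le i:g_j=g_i\}$, and integer division recovers $s_i$. We send record $i$ to position $s_i+\sum_{g<g_i}n_g$. This is a stable pass, so $T$ passes sort the records. Each record then reports its place to its original token.

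For the last output, form the prefix sums of $u$ in sorted order, and look up a key $k$ nearest to $t_i$. If $k\le t_i$, read the prefix sum at the last occurrence of $k$. Otherwise, read that sum and subtract $\sum_{j:k_j=k}u_j$. ∎

## 3 Expressivity of low-rank Transformers at every context length

### 3.1 One source: the conjecture is false

**Theorem 3.1.** *Let $d\ge3$. There is a two-layer Transformer $\mathcal T$ of width $\mathrm{poly}(d/\varepsilon)$, with rank-one softmax heads, ordinary ReLU layers, and no positions or masks, such that for every $n\ge1$*

$$\mathbb E\,\Big|\mathcal T(x_1,\dots,x_n,y)-\operatorname*{argmin}_{x\in\{x_1,\dots,x_n\}}|x-y|\Big|^2\le\varepsilon .$$

*The points are independent and uniform on the sphere, and the output is read at the source.*

*Sketch of proof.* The first layer copies $y$ to every token. Each target estimates $|x_j-y|$ by a sum of ReLU functions of one-dimensional projections. The second layer selects a small estimate. Finite weights suffice up to an exponentially large $n$, and beyond that $y$ itself is a good answer. Details are in Appendix B.

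This argument does not extend to many sources, because only a bounded number of them can be copied to every token. The mean squared criterion also becomes weak on long contexts. The following results remove both limitations.

### 3.2 Arbitrarily many sources

**Theorem 3.2.** *There is a rank-two Transformer without masks, of depth $\mathrm{poly}(d,c,\log\frac1\varepsilon)$ and width $c^C(C/\varepsilon)^d$, with the following property. Take any $N$ tokens in $[-1,1]^d$, including at least one target. Then every source $y$ outputs a target $x$ such that*

$$|x-y|\le(1+\varepsilon)\min_j|x_j-y|+N^{-c}.$$

**Corollary 3.3.** *Let $d\ge3$ and $0<\delta\le1/2$, and let the targets be independent and uniform on the sphere. One unmasked rank-two Transformer of width $(d/\delta)^{O(d)}$ gives each fixed source on the sphere its exact nearest target with probability at least $1-\delta$. This holds for any numbers of sources and targets.*

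Both statements are proved in Appendix C.

### 3.3 Exact nearest neighbors in self-attention

When each token searches among the others, no approximation or randomness is needed.

**Theorem 3.4.** *There is a rank-two Transformer of depth $\mathrm{poly}(d,c)$ and width $c^CC^d$ with the following property. For every $N$ and all $x_1,\dots,x_N\in[-1,1]^d$ at mutual distances at least $N^{-c}$, token $i$ outputs an exact nearest neighbor of $x_i$ among the other points.*

*Sketch of proof.* Sorting gives each token a rough estimate of its nearest neighbor distance. The token then marks the nearby grid cells at that scale. A marked cell can contain too many points for its owner to examine, so we let the points report to the owner.

A point can in turn lie in many marked cells. We classify the marks by the offset of the cell from its owner. Within one class, only the smallest cell containing a point can be relevant, since the owner of that cell is closer than the point to the owners of the others. A prefix sum finds this smallest cell. Each token therefore sends a bounded number of reports. See Appendix D.

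### 3.4 Softmax heads at all polynomial inverse temperatures

**Theorem 3.5.** *There is a rank-two Transformer of depth $\mathrm{poly}(d,c,\log\frac1\varepsilon)$ and width $c^C(d/\varepsilon)^{Cd}$ with the following property. For every $N$, all $z_i\in[-N^c,N^c]^d$ and all $v_i\in[0,1]$, every token $i$ outputs a number within $\varepsilon$ of $\mathcal G_i$.*

On the sphere, this covers every $\beta\le N^{2c}$. Vector values are treated coordinatewise.

*Sketch of proof.* A unit cube containing $m$ tokens has negligible influence beyond distance $O_{d,\varepsilon}(1+\log m)$. Within that range, its influence is approximated by a step function with a number of terms polylogarithmic in $m$. The cube's own $m$ tokens share the work of producing these terms. Prefix sums then evaluate all the step functions together. See Appendix E.

### 3.5 Softmax realization and optimality of the rank

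**Proposition 3.6.** *Suppose all input numbers are multiples of $1/q$ for some integer $1\le q\le N^c$. The networks of Theorems 3.2, 3.4 and 3.5 can then be replaced by rank-two softmax networks, with size and weights independent of $N$, at an additional error of $e^{-N}$.*

**Proposition 3.7.** *Let $\varepsilon\le1/8$. Suppose a rank-one hardmax Transformer of depth $L$ and width $W$ satisfies the conclusion of Theorem 3.2, 3.4 or 3.5 at length $N=2n\geq4$. Then*

$$n\le CL^2W\big(L+\log(Wn)\big).$$

Both proofs are in Appendix F.

## Impact Statement

This work is theoretical, and we do not foresee a direct societal impact.

## References

- N. Amsel, G. Yehudai, J. Bruna. Quality over quantity in attention layers: When adding more heads hurts. ICLR, 2025. arXiv:2407.16153.
- P. Barceló, A. Kozachinskiy, A. W. Lin, V. Podolskii. Logical languages accepted by transformer encoders with hard attention. ICLR, 2024.
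- S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, S. Kumar. Low-rank bottleneck in multi-head attention models. ICML, 2020.
- T. M. Chan. Closest-point problems simplified on the RAM. SODA, 2002.
- K. L. Clarkson. Fast algorithms for the all nearest neighbors problem. FOCS, 1983.
- T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.
- T. Furuya, M. de Hoop, G. Peyré. Transformers are universal in-context learners. ICLR, 2025.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- L. Greengard, J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
- S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
- Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
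- T. Kajitsuka, I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024.
- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- N. Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.
- P. M. Vaidya. An $O(n\log n)$ algorithm for the all-nearest-neighbors problem. Discrete Comput. Geom., 1989.
- A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
- F.-X. Vialard, S. Boufadène. Sliced ReLU attention: Quasi-linear contextual expressivity via sorting. arXiv:2512.11411, 2025.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
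- G. Weiss, Y. Goldberg, E. Yahav. Thinking like transformers. ICML, 2021.
- L. Wu, Y. Cao. One-layer transformers provably learn in-context K-nearest neighbor prediction with chain-of-thought. arXiv:2610.16798, 2026.
- A. Yang, L. Strobl, D. Chiang, D. Angluin. Simulating hard attention using soft attention. Preprint, 2024.
- A. C. Yao. On constructing minimum spanning trees in $k$-dimensional spaces and related problems. SIAM J. Comput., 1982.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

## A Basic instructions

We describe networks as programs that all tokens execute. Each result is written to a fresh coordinate of the state, which we call a register.

Gated layers compute linear combinations, ReLU, and products, since $ab=\operatorname{ReLU}(a)b-\operatorname{ReLU}(-a)b$. A head with zero scores and values $j$ returns $(N+1)/2$, so $N$ is available. Independent instructions run in the same layers. A minimum over $A$ registers takes $O(\log A)$ layers.

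**Lemma A.1.** *Each of the following instructions is computed exactly by an unmasked rank-two network with rational weights and size $\mathrm{poly}(T,d)$, independent of $N$.*

1. *(Comparison.) Compute the sign of a real number.*
2. *(Nearest key.) Given integer keys $k_j$, each token finds a key nearest to its integer query $t$.*
3. *(Addresses.) Token $j$ holds an integer address $g_j$ and a number $u_j\in[0,U]$, where $U\ge1$ is a common register. For its integer query $g$, each token learns whether $G=\{j:g_j=g\}$ is empty. If it is not, the token obtains the least index minimizing $u$ on $G$, the size $|G|$, and the sum of any given register over $G$.*
4. *(Division.) Compute $\lfloor a/b\rfloor$ for reals $b>0$ and $0\le a<bN^T$.*
5. *(Binary functions.) For integers $1\le A<N^T$ and $k\ge0$ with $2^k<N^T$, compute $\lfloor\log_2A\rfloor$, $2^k$ and*
$$\operatorname{sp}(A)=\sum_{t\ge0}\operatorname{bit}_t(A)\,2^{(d+1)t}.$$

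We set $\operatorname{sp}(0)=0$. Instruction 3 lets a token read any position, and it lets tokens send messages to any address. Inactive tokens use the address $-1$.

Branching is done by multiplication by flags. An instruction whose argument is out of range is run on a default argument, and its result is discarded.

*Proof.* (1) Use the scores $tj$ and the values $\mathbf 1_{j=N}-\mathbf 1_{j=1}$. These indicators equal $\operatorname{ReLU}(j+1-N)$ and $\operatorname{ReLU}(2-j)$. The output is the sign of $t$, also when $t=0$.

(2) Use the scores $2(t+\frac14)k_j-k_j^2$ and the values $k_j$. All maximizers have the same key, and this key is nearest to $t$.

(4) First let $1\le a/b<N+1$. The scores $(2a-b)j-bj^2$ select the positions nearest to $a/b-\frac12$. Their average $u$ is $\lfloor a/b\rfloor$ or $\lfloor a/b\rfloor-\frac12$. A second head selects the position nearest to $u+\frac14$, which is $\lfloor a/b\rfloor$. Replacing $a$ by $a+b$ handles quotients in $[0,N)$. Long division in base $N$ gives the general case.

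(3) Use the query $(4Ug,-1)$ and the keys $(g_j,\,2Ug_j^2+u_j)$. Up to a term independent of $j$, the score is $-2U(g-g_j)^2-u_j$. If $G\ne\emptyset$, its maximizers are exactly the minimizers of $u$ on $G$.

Averaging $g_j$ and $g_j^2$ gives the mean of $(g_j-g)^2$ over the maximizers. This mean vanishes if and only if $G\neq\emptyset$. In that case, averaging $u_j$ gives the minimum.

Each token queries its own address and becomes inactive unless it attains this minimum. Repeating the operation with $u_j=j$ gives the least minimizing index. In particular, we can flag one leader in each group. With $u=0$, the head averages over $G$, and the average of the leader flag is $1/|G|$. Division gives $|G|$, which converts averages to sums.

(5) Obtain $S=\lfloor\sqrt N\rfloor$ by counting the positions with $j^2\le N$. By division, identify the first $S^2$ tokens with the pairs $(a,b)\in\{1,\dots,S\}^2$.

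The number $a$ is a power of two exactly when no odd $b\ge3$ divides it. A sum at address $a$ decides this. Token $(a,b)$ then queries address $b$ to learn whether $b$ is a power of two. Two more sums at address $a$, over the powers of two $b\le a$, give the tables

$$\lfloor\log_2a\rfloor=-1+\sum_b1,\qquad \operatorname{sp}(a)=\sum_b\big(\lfloor a/b\rfloor\bmod2\big)\,b^{d+1}.$$

The least $a$ whose logarithm in this table is $k$ equals $2^k$.

Let $R=2^\ell$, with $\ell=\max(1,\lfloor\log_2S\rfloor)$. Then $R-1\le S$ and $N<R^4$. Thus $A$ has at most $4T$ digits $a_t$ in base $R$, and each nonzero digit is covered by the tables. Finally,

$$\operatorname{sp}(A)=\sum_t\operatorname{sp}(a_t)R^{(d+1)t},\qquad \lfloor\log_2A\rfloor=\max_{t:a_t\ne0}\big(t\ell+\lfloor\log_2a_t\rfloor\big),$$

and $2^k=R^{\lfloor k/\ell\rfloor}2^{k\bmod\ell}$. The first factor is selected among at most $4T$ precomputed powers. ∎

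Below, all integers are less than $N^T$ with $T=\mathrm{poly}(d,c,\log\frac1\varepsilon)$. Constants are absorbed into this bound because $N\ge2$. We may assume that $1/\varepsilon$ is an integer, and we put $s=\lceil\sqrt d\rceil$. By a volume comparison, for $A\ge1$ there are at most $(CA)^d$ vectors $v\in\mathbb Z^d$ with $|v|\le As$.

## B Proof of Theorem 3.1

Let $F(r)=\mathbb P(|x-y|\le r)$ for $x$ uniform on the sphere. Let $r_1\le r_2$ be the two smallest distances from $y$ to the targets, with $r_2=\infty$ if $n=1$.

**Lemma B.1.** *For $d\ge3$, $0\le r\le2$ and $t>0$,*

$$(r/2)^{d-1}\le F(r)\le r^2,\qquad \mathbb P\big(r_2\le(1+t)r_1\big)\le dt.$$

*Proof.* The variable $|x-y|^2/4$ has law $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$. Its distribution function is convex on $[0,\frac12]$ and equals $\frac12$ at $\frac12$. This gives $F(r)\le r^2$.

The density $F'(r)$ is proportional to $r^{d-2}(1-r^2/4)^{(d-3)/2}$. Hence $F(r)/r^{d-1}$ is nonincreasing, which gives the lower bound. It also shows that $r_2\le(1+t)r_1$ implies $F(r_1)/F(r_2)\ge(1+t)^{1-d}$. For $n\geq2$, this ratio of uniform order statistics is uniform on $[0,1]$. We conclude with $1-(1+t)^{1-d}\le dt$. ∎

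*Proof of the theorem.* Let $0<\eta\le1/10$. By the embedding of Euclidean space into $\ell_1$ (Figiel et al., 1977), there are $O(d\eta^{-2}\log(1/\eta))$ vectors $a_k$ such that

$$\nu(z)=\sum_k\big(\operatorname{ReLU}\langle a_k,z\rangle+\operatorname{ReLU}\langle-a_k,z\rangle\big)$$

satisfies $|z|\le\nu(z)\le(1+\eta)|z|$ for all $z$.

Let $f_j$ be the source flag and $p_j$ the point held by token $j$. Put $\beta=Cd\ln(1/\eta)$ and $\gamma=(\beta+\ln(2/\eta))/\eta$.

The first layer uses the scores $\beta f_j$. Through $d+1$ heads, every token obtains $\theta=n/(n+e^\beta)$ and a weighted average $y'$ of the points, with $|y'-y|\le2\theta$. The ReLU layer computes

$$u_j=\nu(p_j-y')+10f_j,\qquad g=\operatorname{ReLU}(4-4\theta/\eta).$$

The second layer computes the average $o$ of the points under the scores $-\gamma u_j$. The source outputs $y$ plus the coordinatewise clipping of $o-y$ to $[-g,g]$. Clipping is the ReLU map $a\mapsto\operatorname{ReLU}(a+g)-\operatorname{ReLU}(a-g)-g$.

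The output is $o$ if $\theta\le\eta/2$, and it is $y$ if $\theta\ge\eta$. Otherwise it lies coordinatewise between them, so its squared error is at most the sum of theirs. It therefore suffices to bound the error of $o$ when $\theta\le\eta$, and the error of $y$ when $\theta\ge\eta/2$.

Suppose $\theta\le\eta$. Then $n\le e^\beta$, and $\big|u_j-|x_j-y|\big|\le4\eta$ for every target. The source and the targets farther than $r_1+9\eta$ receive total weight at most $(n+1)e^{-\gamma\eta}\le\eta$. If $r_1\le\sqrt\eta$, the error of $o$ is thus at most $C\sqrt\eta$. If $r_1>\sqrt\eta$, it is at most $2\eta$ unless $r_2\le(1+9\sqrt\eta)r_1$. The error never exceeds $2$, so Lemma B.1 bounds its mean square by $Cd\sqrt\eta$.

Suppose $\theta\ge\eta/2$. Then $n\ge\eta e^\beta/2$, and our choice of $\beta$ gives $\mathbb P(r_1>\eta)\le e^{-nF(\eta)}\le\eta$. The mean squared error of $y$ is at most $5\eta$.

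Taking $\eta=(\varepsilon/(Cd))^2$ concludes the proof. ∎

## C Proofs of Theorem 3.2 and Corollary 3.3

A *cell* is a set $w(a+[0,1)^d)$, with $a\in\mathbb Z_{\ge0}^d$ and side $w\in\{1,2,4,\dots\}$. For $\xi\in[0,\infty)^d$, define the integer code

$$Z(\xi)=\sum_{l=1}^d2^{l-1}\operatorname{sp}(\lfloor\xi_l\rfloor).$$

It is computable by Lemma A.1.

**Lemma C.1.** *A point $\xi$ lies in the cell of side $w$ and corner $p$ if and only if $Z(p)\le Z(\xi)<Z(p)+w^{d+1}$. Two points share a cell of side $w$ if and only if their codes differ by less than $w^{d+1}/2$.*

*Proof.* In base $2^{d+1}$, all digits of a code are less than $2^d$. The corners of cells of side $w$ have distinct codes, all divisible by $w^{d+1}$. The code of a point is that of its corner plus a number in $[0,w^{d+1}/2)$. Both claims follow. ∎

**Lemma C.2.** *Let $\xi$ and a finite set $\Xi$ lie in $[0,\infty)^d$, at $\ell_\infty$ distance $\delta$. Let $\Lambda\ge\max(3\delta,1)$ be a power of two. For $\sigma\in\{0,\Lambda/3\}^d$, let $\xi^\sigma\in\Xi$ minimize $|Z(\xi^\sigma+\sigma)-Z(\xi+\sigma)|$. Then*

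$$\min_\sigma\|\xi^\sigma-\xi\|_\infty\le\max(6\delta,1).$$

*Proof.* Let $w$ be the least power of two that is at least $\max(3\delta,1)$. Then $w\le\max(6\delta,1)$, and $\Lambda/3\equiv\pm w/3\pmod w$.

Two reals at distance at most $w/3$ therefore cannot be separated by both the shifted and the unshifted grid of mesh $w$. Choosing $\sigma$ coordinatewise puts $\xi+\sigma$ and its nearest point of $\Xi+\sigma$ in one cell of side $w$. By Lemma C.1, $\xi^\sigma+\sigma$ is in that cell too. ∎

*Proof of Theorem 3.2.* Each source first copies target $1$ and uses that copy whenever it acts as a key. Let $M$ be a power of two in $[sN^c,2sN^c]$. We apply Lemma C.2 after the map $x\mapsto M(x+10s\mathbf 1)$, with a power of two $\Lambda\in[33sM,66sM]$.

Using $2^d$ nearest-key instructions and address lookups, we obtain a subroutine $\operatorname{Near}(z)$, defined for $\|z\|_\infty\le10s$. It returns a target satisfying

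$$\|\operatorname{Near}(z)-z\|_\infty\le\max\Big(6\min_j\|x_j-z\|_\infty,\ 1/M\Big).\tag{2}$$

A source $y$ computes $\rho=\|\operatorname{Near}(y)-y\|_\infty$. For $0\le t\le\lceil\log_2(8s)\rceil$, it sets $\rho_t=2^t\rho/8$ and $h_t=\varepsilon\rho_t/(4s)$. It then calls $\operatorname{Near}(y+h_tv)$ for all integer vectors with $|v|\le9s/\varepsilon$. These arguments are in range because $\rho_t\le4s$. It outputs the closest target found, which it determines by comparing squared distances.

Let $x^*$ be a nearest target and $r=|x^*-y|$. If $\rho\le1/M$, then $\operatorname{Near}(y)$ is within $N^{-c}$ of $y$, and we are done. Otherwise $\rho/6\le r\le s\rho$, so $\rho_t\le r<2\rho_t$ for some $t$.

For this $t$, let $y+h_tv$ be a grid point nearest to $x^*$. It is within $h_t/2$ of $x^*$ in $\ell_\infty$, and $|v|\le8s/\varepsilon+s/2$, so it was queried. By (2), the returned target is within

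$$s\big(4h_t+1/M\big)\le\varepsilon r+N^{-c}$$

of $x^*$. The $(C/\varepsilon)^d$ calls run in parallel, which gives the stated size. ∎

*Proof of Corollary 3.3.* A wrong answer implies $r_2\le(1+2\varepsilon)r_1$ or $r_1\le N^{-c}/\varepsilon$. By Lemma B.1, this has probability at most $2d\varepsilon+N^{1-2c}\varepsilon^{-2}$. Take $\varepsilon=\delta/(4d)$ and $c=\lceil C\log(d/\delta)\rceil$. ∎

## D Proof of Theorem 3.4

**Lemma D.1 (Cell sums).** *Suppose each token holds a cell, a real weight and a query point, and that all codes are below $N^T$. A rank-two network of size $\mathrm{poly}(T,d)$ gives each token the total weight of the cells containing its query point.*

*Proof.* Let the cells have corners $p_j$, sides $w_j$ and weights $u_j$, and let $t$ be the code of the query. By Lemma C.1, the answer is

$$\sum_{j:\,Z(p_j)\le t}u_j-\sum_{j:\,Z(p_j)+w_j^{d+1}\le t}u_j .$$

Proposition 2.1 computes both sums. ∎

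*Proof of the theorem.* Choose a power of two $M\in[4sN^c,8sN^c]$. Put $\xi_i=M(x_i+\mathbf 1)$ and $\Lambda=8M$. Let $r_i\ge4s$ be the Euclidean distance from $\xi_i$ to its nearest neighbor.

*Step 1: find the scale.* For each $\sigma\in\{0,\Lambda/3\}^d$, sort the codes $Z(\xi_i+\sigma)$. Let $\rho_i$ be the least $\ell_\infty$ distance from $\xi_i$ to a point adjacent to it in one of these orders. A nearest code among the other tokens is adjacent, so Lemma C.2 gives $\rho_i/6\le r_i\le s\rho_i$. Define

$$w_{i,t}=\max\big(1,2^{\lfloor\log_2\rho_i\rfloor-t}\big),\qquad 0\le t\le\log_2(24s).$$

There is a power of two $w\ge1$ such that

$$2sw\le r_i<4sw.\tag{3}$$

It satisfies $\rho_i/(24s)<w\le\rho_i/2$, so it is one of the $w_{i,t}$.

*Step 2: mark cells.* A *type* is a pair $(t,v)$, with $t$ as above, $v\in\mathbb Z^d$ and $|v|\le5s$. There are at most $C^d$ types, and we process them in parallel. For type $(t,v)$, token $i$ marks

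$$w_{i,t}\big(\lfloor\xi_i/w_{i,t}\rfloor+v+[0,1)^d\big),$$

provided this set lies in the nonnegative orthant. A cell with corner $p$ and side $w<\Lambda$ has the unique address $\Lambda Z(p)+w$. Its *owner* is the least index that marks it.

*Step 3: find the smallest mark.* Each owner gives its cell the weight $\Lambda/w$, and the other tokens give weight zero. Token $j$ obtains the total weight $A_j$ at $\xi_j$ by Lemma D.1.

Distinct cells containing $\xi_j$ have distinct sides, so $A_j$ is a sum of distinct powers of two. If $A_j>0$, the smallest marked cell containing $\xi_j$ thus has side $\Lambda/2^{\lfloor\log_2A_j\rfloor}$. Token $j$ computes the address of this cell and reads its owner $i$. If $i\ne j$, it sends $|\xi_i-\xi_j|^2$ to address $i$.

Finally, token $i$ selects a smallest message over all types and outputs the point of its sender.

*Step 4: correctness.* Let $\xi_j$ be a nearest neighbor of $\xi_i$. We show that $j$ sends a message to $i$. Choose $t$ such that $w=w_{i,t}$ satisfies (3), and put

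$$v=\lfloor\xi_j/w\rfloor-\lfloor\xi_i/w\rfloor,\qquad a=(\xi_j-\xi_i)/w .$$

Then $|a-v|<s$ and $2s\le|a|<4s$. Hence $(t,v)$ is a type, and the mark of $i$ contains $\xi_j$.

Suppose some $i'\ne i$ has a mark of this type that contains $\xi_j$ and has side $w'\le w$. Set $b=(\xi_j-\xi_{i'})/w'$ and $\lambda=w'/w\in(0,1]$. Then $|b-v|<s$, so $|a-b|<2s\le|a|$. Consequently

$$|\xi_{i'}-\xi_i|=w\,|(1-\lambda)a+\lambda(a-b)|<w|a|=r_i,$$

which contradicts the definition of $r_i$. The mark of $i$ is therefore the smallest one containing $\xi_j$, and $i$ is its owner. ∎

## E Proof of Theorem 3.5

Let $\eta=\varepsilon/11$ and $D_0=5d/\eta$. Write $K_{ij}=2^{-|z_i-z_j|^2}$. For $m\ge1$, let $D(m)$ be the least power of two exceeding $D_0+\lfloor\log_2m\rfloor+1$. Then

$$D_0+\log_2m\le D(m)\le2(D_0+1)(1+\log_2m).$$

*Step 1: approximate the exponential.* For $t\ge0$, write $\lfloor t/\eta\rfloor=k/\eta+l$ with integers $k\geq0$ and $0\le l<1/\eta$. Fix rationals $c_l$ within a factor $2^{\eta}$ of $2^{-l\eta}$, and put $k_0=\lfloor\log_2(N/\eta)\rfloor+1$. Define $\kappa(t)=2^{-k}c_l$ if $k\le k_0$, and $\kappa(t)=0$ otherwise.

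Either $\kappa(t)$ is within a factor $2^{2\eta}$ of $2^{-t}$, or $\kappa(t)=0$ and $2^{-t}\le\eta/(2N)$. When $t$ is given as a ratio of polynomially bounded integers, Lemma A.1 computes $2^{k_0}\kappa(t)$.

*Step 2: distribute the work.* Let $Q=q+[0,1)^d$, with $q\in\mathbb Z^d$, contain $m_Q\ge1$ tokens, and set $D=D(m_Q)$. A *job* of $Q$ is a pair $(P,P')$ of cubes from the grid of mesh $D^{-2}$, with

$$P\subset Q,\qquad P'\subset q+[-D,D+1)^d .$$

The number of jobs is at most $(3D^5)^d$. Since $(1+\log_2m)^{5d}\le(Cd)^{5d}m$, this is at most $Am_Q$ for an integer $A\le(Cd/\varepsilon)^{10d}$ that does not depend on $N$.

To apply our instructions, translate all coordinates by $N^c+D(N)+1$ and multiply them by $D(N)^2$. All the cubes above then become cells.

Each token learns $m_Q$ by an address query. It also learns its rank $\rho\in\{1,\dots,m_Q\}$ within $Q$, by the causal count used in Proposition 2.1. It handles the jobs numbered $(\rho-1)A,\dots,\rho A-1$, if they exist, and decodes them by integer division.

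Every token registers its value at the address of its own small cube $P$. For a job with corners $p,p'$ in the original units, an address query gives the number $m_P$ of tokens in $P$ and the sum $V_P$ of their values. The job assigns to $P'$ the two weights

$$2^{k_0}\kappa(|p-p'|^2)\,V_P\qquad\text{and}\qquad2^{k_0}\kappa(|p-p'|^2)\,m_P .$$

We run $2A$ copies of Lemma D.1 in parallel and add the results. Up to the common factor $2^{k_0}$, token $i$ obtains $\sum_j\tilde K_{ij}v_j$ and $\sum_j\tilde K_{ij}$. Here $\tilde K_{ij}=\kappa(|p-p'|^2)$ if some job has $z_j\in P$ and $z_i\in P'$. There is at most one such job, and $\tilde K_{ij}=0$ if there is none. The token outputs the ratio of the two sums, rounded down to a multiple of $\eta$.

*Step 3: bound the error.* For a pair covered by a job,

$$\big||p-p'|^2-|z_i-z_j|^2\big|\le dD^{-2}(2D+3)\le\eta .$$

Since $2^{3\eta}-1\le3\eta$, Step 1 gives $|\tilde K_{ij}-K_{ij}|\le3\eta K_{ij}+\eta/N$.

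Now fix $i$ and a cube $Q$ whose jobs do not reach $z_i$. The integer $u=\|\lfloor z_i\rfloor-q\|_\infty-1$ is at least $D(m_Q)$. Hence $m_Q\le2^u$, and the tokens of $Q$ are at distance at least $u$ from $z_i$. The total weight omitted in this way is at most

$$\sum_{u\ge D_0}(2u+3)^d\,2^{u-u^2}\le\sum_{u\ge D_0}2^{-u}\le\eta .$$

Since $K_{ii}=1$, we conclude that $\sum_j|\tilde K_{ij}-K_{ij}|\le5\eta\sum_jK_{ij}$. The normalized weights therefore differ by at most $10\eta$ in $\ell_1$. With the final rounding, the error is at most $11\eta=\varepsilon$. ∎

## F Proofs of Propositions 3.6 and 3.7

*Proof of Proposition 3.6.* Here $B$ denotes constants depending only on the fixed network and on $c$. All registers are bounded by $N^B$.

The weights are rational. Each completed instruction returns an integer, a copy of an earlier result, or a sum or polynomial of earlier results. By induction, these results have a denominator at most $N^B$ that is common to all tokens. Keys and values are computed from such results.

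The intermediate averages need one further integer factor of at most $N$ in their denominators. They are used only in queries and in arithmetic within a token, and each token holds boundedly many of them. Thus, for a fixed query, any two scores are equal or differ by at least $N^{-B}$.

A softmax head with zero scores gives $N$ exactly. Gated layers can then compute $\beta=N^{B'}$, for any fixed integer $B'$, and multiply every query by $\beta$. On the exact states, the resulting softmax weights differ from the hardmax weights by at most $2Ne^{-\beta N^{-B}}$ in $\ell_1$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. As long as it remains below $1$, the error $e_\ell$ after layer $\ell$ therefore satisfies

$$e_{\ell+1}\le N^B\big(\beta e_\ell+e^{-\beta N^{-B}}\big).$$

After $L$ layers, it is at most $(2N^B\beta)^Le^{-\beta N^{-B}}$. For a sufficiently large $B'$, this is below $e^{-N}$ for every $N\ge2$. ∎

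*Proof of Proposition 3.7.* We count sign patterns, as in Goldberg and Jerrum (1995). We use the following bound (Warren, 1968; Pollack and Roy, 1993): $p$ polynomials of degree at most $D\geq1$ in $k$ real variables take at most $(CDp)^k$ sign vectors in $\{-,0,+\}^p$.

We first fix the last $n$ tokens and force $2^n$ output patterns on them. For Theorems 3.2 and 3.4, place token $n+i$ on the unit circle at angle $2\pi i/n$. Place token $i$ at angle $(2\pi i+b_i)/n$, with $b_i=\pm1$. The first $n$ tokens are the targets.

All mutual distances are at least $1/N$. Token $n+i$ is within $1/n$ of token $i$, and farther than $3/n$ from every other token. It must therefore output $x_i$. The sign of the tangential component of this output is $b_i$.

For Theorem 3.5, take $z_i=z_{n+i}=(2i,0,\dots,0)$, $v_i=(1+b_i)/2$ and $v_{n+i}=0$. Then $\mathcal G_{n+i}>0.44$ if $b_i=1$, and $\mathcal G_{n+i}<0.07$ otherwise. Comparing the output with $1/4$ gives $b_i$.

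In a rank-one head, a query selects the largest keys, the smallest keys, or all keys. The first half of the context thus affects the second half only through:

- its largest and its smallest key;
- the sums of the values at each of these two keys, and over all its tokens;
- the multiplicities of these two keys.

Fix the multiplicities for all heads, which can be done in at most $n^{2LW}$ ways. Regard the remaining numbers, of which there are at most $5LW$, as free real variables.

We partition their space layer by layer. At an attention step, we record the signs of the queries in the second half. We also record all comparisons between the keys of the second half and the two extreme keys of the first half. At a gated step, we record the signs of the ReLU inputs. At the end, we record the $n$ output signs.

On each part, the registers of the second half are polynomials of degree at most $2^L$. Indeed, attention is linear there, and a gated layer at most doubles degrees. Each of the $2L+1$ refinements involves at most $W(n+2)^2$ polynomials. Hence

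$$2^n\le n^{2LW}\big(C2^LWn^2\big)^{5LW(2L+1)} .$$

Taking logarithms proves the claim. ∎
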